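# Worst-Case False Alarm Rates in Residual Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** A residual subspace detector raises an alarm when a quadratic form exceeds a threshold computed from the first few traces of the residual covariance. These traces do not determine the false alarm rate, and the standard thresholds carry no guarantee. We study the worst case for zero-mean Gaussian residuals with exactly known traces. For every number $m\ge2$ of traces, we show that two fixed spectra have the largest and the smallest false alarm rates at all thresholds beyond an explicit point. This gives the smallest valid threshold at all levels $\beta\le e^{-Cm}$, a range that is optimal up to the absolute constant $C$. Over all thresholds and dimensions, the largest uncertainty left by $m$ traces is $e^{-\Theta(m)}$. When the first trace is used only for centring, we obtain closed forms. With three traces and $\beta\le0.001$, the worst case is one chi-square term plus a Gaussian. With two traces, we prove the sharp one-sided Chebyshev inequality for Gaussian quadratic forms of any signature, beyond one standard deviation. In particular, the standardized $\chi_1^2$ law is the worst case at every level $\beta\le0.05$.

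**Keywords** anomaly detection · residual subspace analysis · Q-statistic · false alarm rate · Gaussian quadratic forms · extremal probabilities

## 1 Introduction

Large networks are often monitored by removing the principal components of each observation and measuring the energy that remains [7,10]. Under a Gaussian model for normal data, this energy has the form
$$Q_\lambda=\sum_{i=1}^n\lambda_i g_i^2, \tag{1}$$
where the $g_i$ are independent standard normal variables and the $\lambda_i$ are the residual eigenvalues. The alarm threshold is usually computed from a few of the traces $\theta_j=\sum_i\lambda_i^j$, which are available without a full eigendecomposition.

Pham *et al.* [14] run this detector on randomly projected data. Their false alarm analysis follows the effect of the projection on $\theta_1,\theta_2,\theta_3$, and treats the approximation of Jackson and Mudholkar [7] as exact. This leaves a more basic question open, for compressed and complete data alike: *what do the traces actually guarantee about the false alarm rate?* There are two versions of this question.

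*Case 1:* The traces $\theta_1,\dots,\theta_m$ are prescribed, and we seek the extreme false alarm rates among all compatible spectra.

*Case 2:* The trace $\theta_1$ only centres the statistic, and we seek the worst case given $\theta_2$, or given $\theta_2$ and $\theta_3$.

For the model (1), we prove the following.

- In Case 1, two *principal spectra* are extremal at every threshold beyond an explicit point (Theorem 1). At any threshold, all compatible false alarm rates agree up to an error exponentially small in $m$ (Theorem 2).
- In Case 2 with three traces, we give a replacement for the Jackson–Mudholkar threshold. It is valid for every non-negative spectrum, and optimal at levels $\beta\le0.001$ (Theorem 3).
- In Case 2 with two traces, we find the exact worst case at every threshold more than one standard deviation above the mean, with eigenvalues of either sign (Theorem 4).

The closest earlier result is that of Székely and Bakirov [19], who solved the extremal problem for one trace. To our knowledge, Theorem 1 is the first exact solution for arbitrarily many traces, and Theorem 4 is the first proof that $\chi_1^2$ calibration by mean and variance is valid at the 5% level for all spectra.

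The proofs rest on one observation. At a stationary spectrum, the sensitivity of the tail to an eigenvalue, minus its Lagrange polynomial, solves a first-order differential equation with a polynomial right-hand side. This turns the extremal problem into a question about the roots of one polynomial.

Section 2 reviews earlier work and Section 3 gives background. Section 4 states the results and examines their tightness, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

Three approaches are used to set a threshold for (1) from partial spectral information. A recent survey of Gaussian quadratic forms is [1].

The first is *moment matching*, which fits a scaled chi-square law [16], a power of a normal variable [7], or a gamma mixture [12]. Uniform error bounds for a three-moment fit are given in [5]. These methods do not guarantee the nominal level.

The second is *concentration*. The Laurent–Massart inequality [11] and its refinements [13] give valid thresholds, but these are conservative.

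The third is *extremal comparison*, developed by Bakirov [3]. Székely and Bakirov [19] showed that, given $\theta_1$, the tail of a non-negative form is largest when its non-zero eigenvalues are equal. Majorization results are given in [15], and a bound on the largest eigenvalue is incorporated in [4]. Hallman [6] also treats indefinite forms with given $\theta_2$, on a tail region defined implicitly through inflection points of auxiliary densities. Shen *et al.* [17] calibrate distance correlation by the centred $\chi_1^2$ law. They justify this for sufficiently small levels, and check the 5% level for equal eigenvalues.

Our work follows the third approach. We take from [3,19] the device of expressing derivatives of the tail as densities with added exponential variables. The principal spectra are known as extremizers of power sums [2,9,20], and are analogous to the principal representations of the classical moment problem [8].

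## 3 Background

### 3.1 Residual Subspace Analysis and the Q-Statistic

Let $\mathbf y$ be a complete or linearly compressed observation, and let $\mathbf U$ be an orthonormal basis of the principal subspace. We regard $\mathbf U$ and the compression matrix as fixed. If $\mathbf y$ is zero-mean Gaussian, the squared norm of $(\mathbf I-\mathbf U\mathbf U^T)\mathbf y$ has the law (1), with mean $\theta_1$ and variance $2\theta_2$. A threshold $q$ has false alarm rate
$$T_\lambda(q)=\Pr(Q_\lambda>q).$$
The threshold used in [7,10,14] is
$$q_{\rm JM}=\theta_1\left[1+\frac{c_\beta\sqrt{2\theta_2h_0^2}}{\theta_1}+\frac{\theta_2h_0(h_0-1)}{\theta_1^2}\right]^{1/h_0},\qquad h_0=1-\frac{2\theta_1\theta_3}{3\theta_2^2}, \tag{2}$$
where $c_\beta$ is the upper $\beta$-quantile of the standard normal law.

### 3.2 From Traces to Principal Spectra

Fix $n$, $m\ge2$ and $\theta_1,\dots,\theta_m$ with $\theta_1>0$. The set of compatible spectra, assumed non-empty, is
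$$V=\Big\{\lambda_1\ge\dots\ge\lambda_n\ge0:\ \sum_i\lambda_i^j=\theta_j,\ 1\le j\le m\Big\}.$$
Take $m+1$ entries $z_0\ge\dots\ge z_m$ of a spectrum, with distinct indices, and put $z_{m+1}=0$. They form an *upper chain* if $z_j>z_{j+1}$ for every odd $j\le m$. They form a *lower chain* if this holds for every even $j\le m$.

**Proposition 1** *Exactly one spectrum $\lambda^+\in V$ has no upper chain, and exactly one spectrum $\lambda^-\in V$ has no lower chain. They respectively maximize and minimize $\theta_{m+1}$ on $V$. Every $\lambda\in V$ satisfies $\lambda_1\le\lambda_1^+\le\theta_m^{1/m}$.*

This is essentially classical [2,9,20], and a short proof is included in Appendix B. We call $\lambda^\pm$ the *principal spectra*. Each has at most $m$ distinct positive values. For $m=3$, the positive part of $\lambda^+$ has the form $(a,b,\dots,b,c)$ with $a\ge b\ge c$.

Below, $C$ and $c$ denote positive absolute constants unless stated otherwise.

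## 4 Proposed Framework

### 4.1 System Setup

The monitor computes the traces of the residual covariance, forms the worst-case law that they determine, and uses a quantile of that law as its threshold. We call a threshold *valid* at level $\beta$ if its false alarm rate is at most $\beta$ for every compatible spectrum.

### 4.2 Theoretical Analysis

#### 4.2.1 Case 1: $m$ prescribed traces

**Theorem 1** *Let $m\ge2$ and $V$ be as above.*

*(a) For every $q>0$, any maximizer or minimizer of $T_\lambda(q)$ on $V$ has at most $m+1$ distinct positive values.*

*(b) If $q\ge q_m:=\theta_1+7\sqrt{m\theta_2}+2m\lambda_1^+$, then*
$$T_{\lambda^-}(q)\le T_\lambda(q)\le T_{\lambda^+}(q)\qquad\text{for all }\lambda\in V, \tag{3}$$
*and $\lambda^-,\lambda^+$ are the only extremizers.*

*(c) For $\beta\le e^{-Cm}$, the upper $\beta$-quantile of $Q_{\lambda^+}$ is the smallest valid threshold.*

The proof is in Appendix B. Theorem 1(b) says nothing below $q_m$, but the next result applies there too.

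**Theorem 2** *For $m\ge2$, let $\Delta_m$ be the supremum of $|T_\lambda(q)-T_{\tilde\lambda}(q)|$ over all $q$ and all non-negative spectra $\lambda,\tilde\lambda$, of any dimensions, whose first $m$ traces agree. Then*
$$\frac{8^{-m}}{80m}\le\Delta_m\le Ce^{-m/100}.$$

The proof is in Appendix C. Thus $\Theta(\log(1/\varepsilon))$ traces are necessary and sufficient to determine every false alarm rate to within $\varepsilon$, whatever the size of the network.

#### 4.2.2 Case 2: the centred statistic

**Theorem 3** *Let $\lambda$ be non-negative and non-zero, and let $\omega=\theta_3^{1/3}$. Define*
$$Q^*=\theta_1+\omega(g_1^2-1)+\sqrt{2(\theta_2-\omega^2)}\,g_2,\qquad q^*=\theta_1+3.5\,\omega+\sqrt{6\theta_2+18\omega^2}.$$
*Then*
$$T_\lambda(q)\le\Pr(Q^*>q)\qquad\text{for all }q\ge q^*, \tag{4}$$
*and $\Pr(Q^*>q^*)>0.001$. Moreover, $Q^*-\theta_1$ is a limit in law of centred non-negative forms with the same $\theta_2$ and $\theta_3$.*

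The proof is in Appendix D. The larger of $q^*$ and the upper $\beta$-quantile of $Q^*$ is therefore valid at every level $\beta$. For $\beta\le0.001$ the quantile is the larger of the two, and no valid rule of the form $\theta_1+f(\theta_2,\theta_3,\beta)$ is smaller.

**Theorem 4** *Let $\lambda\in\mathbb R^n$ be non-zero, with entries of any sign. For every $\tau>1$,*
$$\Pr\big(Q_\lambda>\theta_1+\tau\sqrt{2\theta_2}\big)\le\max_{1\le k\le k(\tau)}\Pr\big(\chi_k^2>k+\tau\sqrt{2k}\big), \tag{5}$$
*where $k(\tau)=\max\{1,\lfloor8/(\tau-1/\tau)^2\rfloor\}$. For $\tau\ge2$, the maximum is attained at $k=1$.*

The proof is in Appendix E. The bound is attained by $k$ equal eigenvalues. Since $\Pr(\chi_1^2>1+2\sqrt2)>0.05$, the threshold
$$\theta_1+(\chi^2_{1,\beta}-1)\sqrt{\theta_2} \tag{6}$$
is valid for all $\beta\le0.05$, where $\chi^2_{1,\beta}$ is the upper $\beta$-quantile of $\chi_1^2$. Its coefficient cannot be reduced.

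#### 4.2.3 Complexity analysis

Given an $n\times n$ residual covariance, (6) costs $\mathcal O(n^2)$ operations. Theorem 3 also needs one matrix product, and the tail of $Q^*$ is a one-dimensional integral. For compressed data, $n$ is at most the number of measurements.

### 4.3 Justification of Theoretical Bounds

At $\beta=0.05$, the coefficient of $\sqrt{\theta_2}$ in (6) is 2.84. Cantelli's inequality gives 6.16, and the Laurent–Massart inequality with $\lambda_1\le\sqrt{\theta_2}$ gives 9.45. The condition $\tau\ge2$ is nearly necessary: at $\tau=1.9$, the terms $k=1$ and $k=2$ in (5) are 0.0548 and 0.0550.

The next result shows that the range of levels in Theorem 1(c) has the right order, and that (2) can fail badly at small levels.

**Proposition 2** *(a) For every $m\ge2$, there are a set $V$ and a level $\beta\le e^{-m/5}$ at which the upper $\beta$-quantile of $Q_{\lambda^+}$ is not valid.*

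*(b) For every sufficiently small $\beta$, there is a non-negative spectrum with $h_0>0$ and $T_\lambda(q_{\rm JM})\ge\exp(-C\ln^{2/3}(1/\beta))$.*

The proof is in Appendix F. The rate in (b) eventually exceeds every fixed positive power of $\beta$.

### 4.4 Discussion

By taking limits, Theorem 4 also covers $\sum_i\lambda_i(g_i^2-1)$ for square-summable $\lambda$. These are the null limits of degenerate second-order U-statistics, including distance covariance. The $\chi_1^2$ calibration proposed in [17] is therefore valid for all such limits at every level up to 5%.

Our results assume zero-mean Gaussian residuals and exact traces, and we do not analyse errors in estimating the traces. At levels above 0.001, including the level 0.005 used in [14], Theorem 3 gives a valid threshold that we do not claim to be optimal.

## 5 Conclusions

A few traces of the residual covariance are enough to guarantee a false alarm rate under the Gaussian model. In an explicit tail region, the exact worst case is a single spectrum that does not depend on the threshold. For the centred statistic, the worst case has a closed form at levels up to 0.05 with two traces, and up to 0.001 with three.

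## Appendix A: A Differential Equation for the Sensitivity

We halve the statistic and allow an independent Gaussian part. For $w\ge0$, let
$$Y=\tfrac12\sum_i\lambda_ig_i^2+\sqrt w\,g_0,\qquad \psi(t)=\mathsf Ee^{tY}=e^{wt^2/2}\prod_i(1-\lambda_it)^{-1/2},$$
and assume $Y\not\equiv0$. Put $T=\Pr(Y>X)$ and $x=X-\mathsf EY$. Put $c_2=w+\frac12\sum\lambda_i^2$, and $c_j=\frac12\sum\lambda_i^j$ for $j\ge3$. Define
$$\langle\varphi\rangle=\frac1{2\pi i}\int\varphi(t)\psi(t)e^{-tX}\,dt .$$
If $w>0$, the contour can be the imaginary axis. If $X>0$, Jordan's lemma lets us use the rays $\arg t=\pm\pi/3$. On these rays, $|1-zt|\ge\sqrt3/2$ for real $z$, $|e^{wt^2/2}|\le1$, and $e^{-tX}$ decays exponentially. We only use these two situations, so all quantities below are smooth in the parameters.

By Fourier inversion, $\langle1\rangle$ is the density of $Y$ at $X$. For real $z$, let $F(z)=\langle(1-zt)^{-1}\rangle$. Its divided differences are
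$$F[z_0,\dots,z_k]=\Big\langle t^k\prod_j(1-z_jt)^{-1}\Big\rangle=(-1)^kf^{(k)}(X), \tag{7}$$
where $f$ is the density of $Y+\sum_jz_jE_j$ and the $E_j$ are independent standard exponentials. Differentiating the inversion formula gives
$$\frac{\partial T}{\partial\lambda_i}=\frac{F(\lambda_i)}2,\qquad\frac{\partial T}{\partial w}=\frac{F'(0)}2,\qquad\frac{\partial T}{\partial X}=-F(0). \tag{8}$$

The $t$-derivative of $\psi(t)e^{-tX}/(1-zt)$ integrates to zero along the contour. Written out, this says
$$\mathcal LF(z):=z^2F'(z)+(z-x)F(z)+wF[0,z]+\sum_i\frac{\lambda_i^2}2F[\lambda_i,z]=0.$$
This is a form of the standard integral equation for infinitely divisible densities [18]. On monomials,
$$\mathcal Lz^k=(k+1)z^{k+1}-xz^k+\sum_{j=2}^{k+1}c_jz^{k+1-j}. \tag{9}$$

Now let $P$ be a polynomial such that $R=F-P$ vanishes at every non-zero $\lambda_i$, and also at $0$ if $w>0$. With the polynomial $S=-\mathcal LP$, we obtain
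$$z^2R'+\Big(z-x+\frac wz+\sum_i\frac{\lambda_i^2/2}{z-\lambda_i}\Big)R=S. \tag{10}$$
If $R(z)=0$ at a point $z\ne0$ that occurs $k\ge0$ times in $\lambda$, then
$$(1+k/2)\,z^2R'(z)=S(z). \tag{11}$$
On $z>0$, away from the $\lambda_i$, equation (10) reads
$$(\mu R)'=\frac{\mu S}{z^2},\qquad\mu(z)=z\,e^{X/z-w/(2z^2)}\prod_i|1-\lambda_i/z|^{1/2}. \tag{12}$$
Since $\mu R$ is continuous, $\mu S/z^2$ integrates to zero between any two positive zeros of $R$. Hence $S$ has a root strictly between them.

For $s=(s_1,\dots,s_m)$, put $y=x-\sum_is_i$ and $\tilde c_j=c_j+\sum_is_i^j$. Let $A_k(s)$ be the coefficient of $t^k$ in
$$\frac{e^{tX}}{\psi(t)}\prod_{i=1}^m(1-s_it)=\exp\Big(yt-\sum_{j\ge2}\frac{\tilde c_jt^j}j\Big).$$
Differentiating in $t$ gives $A_0=1$ and
$$(k+1)A_{k+1}=yA_k-\sum_{j=2}^{k+1}\tilde c_jA_{k+1-j}. \tag{13}$$

**Lemma 1** *Let $\lambda\ge0$ be non-zero, $X>0$ and $\deg P\le m-1$. Suppose $R=F-P$ vanishes at every positive $\lambda_i$, and has a double zero at $0$ if $w>0$. Let $z_0\ge\dots\ge z_k\ge0$ be zeros of $R$, each listed at most as often as its order. Then $k\le m$. If $k=m$, there are $s_j\in[z_j,z_{j-1}]$ with $A_m(s)=0$, and $s_m=0$ if $z_m=0$.*

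*Proof* For $\lambda_i>0$, the number $F(\lambda_i)$ is a positive density value. So $P\ne0$, and by (9), $S\neq0$ has degree at most $m$.

By (10), a positive zero of $R$ listed $r$ times is a root of $S$ of order at least $r-1$. By (12), there is another root between consecutive distinct positive zeros. Suppose that $0$ is listed $r$ times. If $w=0$, then $S$ vanishes there to order at least $r$. If $w>0$, it vanishes to order at least $r-1$, and $\mu(0+)=0$ gives another root before the next listed zero.

Thus $S$ has $k$ roots $s_j\in[z_j,z_{j-1}]$, counted with multiplicity, and $k\le m$. If $k=m$, then $S$ is a non-zero multiple of $\prod_j(z-s_j)$. If also $z_m=0$, then (10) gives $S(0)=0$, so $s_m=0$.

By (9) and (13), the linear functional $z^j\mapsto A_j(0)$ annihilates $\mathcal LP$. Its value on $\prod_j(z-s_j)$ is $A_m(s)$. ∎

**Lemma 2** *If all $\lambda_i$ and $s_i$ lie in $[0,\Lambda]$ and $y\ge m\Lambda+2\sqrt{m\tilde c_2}$, then $A_m(s)>0$.*

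*Proof* Put $\rho=\Lambda+\sqrt{\tilde c_2/m}$, and note that $\tilde c_j\le\tilde c_2\Lambda^{j-2}$. Let $k<m$, and suppose that $A_j\ge\rho A_{j-1}>0$ for $1\le j\le k$. The sum in (13) is then at most $\tilde c_2A_k/(\rho-\Lambda)=\sqrt{m\tilde c_2}\,A_k$. Hence $(k+1)A_{k+1}\ge m\rho A_k$, which completes the induction. ∎

**Lemma 3** *Let $\lambda\ge0$ be non-zero, and let $z_0,\dots,z_m\ge0$ and $X_0>0$. If $F[z_0,\dots,z_m]\ne0$ for every $X\ge X_0$, then it is positive for these $X$.*

*Proof* The density $f$ in (7) and all its derivatives tend to zero as $X\to\infty$. If $(-1)^mf^{(m)}<0$ on $[X_0,\infty)$, then integrating $m$ times from infinity gives $f<0$, which is impossible. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 1

Here $w=0$ and $X=q/2$.

*Moving a chain.* For an upper chain, let $p(u)=\prod_{j=0}^m(u-z_j)$. Then $p>0$ above $z_0$, and on each non-empty interval $(z_{j+1},z_j)$ with $j$ odd. For small $\varepsilon>0$, the polynomial $p-\varepsilon$ therefore has $m+1$ simple positive roots near the $z_j$.

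Replace the chain by these roots. By Newton's identities, this preserves $\theta_1,\dots,\theta_m$ and increases $\theta_{m+1}$. The roots satisfy $dz_j/d\varepsilon=1/p'(z_j)$, so (8) gives
$$\frac{dT}{d\varepsilon}=\frac12F[z_0,\dots,z_m]. \tag{14}$$
The right side is continuous at $\varepsilon=0$. For a lower chain we use $p+\varepsilon$, which decreases $\theta_{m+1}$ and reverses the sign in (14).

*Proof of Proposition 1.* The set $V$ is compact. A maximizer of $\theta_{m+1}$ has no upper chain, and a minimizer has no lower chain.

For uniqueness, take $\lambda\ne\tilde\lambda$ in $V$ and let
$$D(u)=\#\{i:\lambda_i>u\}-\#\{i:\tilde\lambda_i>u\}.$$
On $(0,\infty)$, this step function is orthogonal to all polynomials of degree below $m$. So it has at least $m$ sign changes. Choose $u_0>\dots>u_m>0$ at which its signs alternate, with $u_0$ in the highest interval on which $D\ne0$.

If $D(u_j)<0$ and $j<m$, then $D(u_{j+1})-D(u_j)\ge2$, so $\lambda$ has two entries in $(u_{j+1},u_j]$. If $D(u_m)<0$, it has an entry in $[0,u_m]$. If $D(u_0)>0$, it has an entry above $u_0$. These entries form an upper chain when $D(u_0)<0$, and a lower chain when $D(u_0)>0$.

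Exchanging the spectra changes the sign of $D$. Hence one of the two has an upper chain and the other has a lower chain, which proves uniqueness. For $\lambda=\lambda^+$ we must have $D(u_0)>0$, so $\tilde\lambda_1\le\lambda_1^+$. Finally, $(\lambda_1^+)^m\le\theta_m$. ∎

*Proof of Theorem 1(a).* Suppose an extremizer has at least $m+1$ distinct positive values. The constraint gradients in its positive coordinates are independent, by the Vandermonde determinant. By (8), Lagrange multipliers give a polynomial $P$ of degree at most $m-1$ that agrees with $F$ at every positive $\lambda_i$. Lemma 1 allows at most $m+1$ distinct such values.

*Proof of (b).* Let $z_0\ge\dots\ge z_m$ be entries of some $\lambda\in V$ with distinct indices, and let $0\le s_j\le z_{j-1}$. Then $\sum s_j^2\le\theta_2$, so $\sum s_j\le\sqrt{m\theta_2}$ and $\tilde c_2\le3\theta_2/2$. For $q\ge q_m$, we get
$$y\ge m\lambda_1^++2.5\sqrt{m\theta_2}\ge m\lambda_1^++2\sqrt{m\tilde c_2}.$$
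Hence $A_m(s)>0$ by Lemma 2.

Let $\lambda$ maximize $T$. If it had $m+1$ distinct positive values, the Lagrange polynomial and Lemma 1 would give $A_m(s)=0$. So it has at most $m$.

Suppose $\lambda$ has an upper chain, and choose one containing as many distinct positive values as possible. We claim that it contains all of them. If a value $v$ is missing, the list $z_0,\dots,z_{m+1}$ contains a tie. Insert $v$, and delete one member of a tie nearest to $v$ in the list (delete $z_m$ if the tie is at $0$). All other ties keep their positions. The result is an upper chain with more distinct positive values, a contradiction.

If $F[z_0,\dots,z_m]=0$ at some threshold at least $q_m$, then the Hermite interpolant of $F$ on the chain has degree at most $m-1$. It agrees with $F$ at every positive $\lambda_i$, so Lemma 1 again contradicts $A_m(s)>0$. By Lemma 3, the divided difference is positive, and (14) contradicts maximality.

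Hence $\lambda=\lambda^+$. The same argument with lower chains shows that every minimizer equals $\lambda^-$.

*Proof of (c).* For non-negative spectra and $u\ge0$, the reverse Bernstein inequality [21] states that
$$\Pr(Q_\lambda-\theta_1\ge u)\ge c\exp\big(-C\min\{u^2/\theta_2,\ u/\lambda_1\}\big).$$
For $\lambda=\lambda^+$ and $u=q_m-\theta_1$, the minimum is at most $81m$. Thus $T_{\lambda^+}(q_m)\ge e^{-Cm}$ after increasing $C$. For $\beta\le e^{-Cm}$, the quantile is at least $q_m$, so it is valid by (b). Any smaller threshold fails at $\lambda^+$. ∎

## Appendix C: Proof of Theorem 2

*Upper bound.* We may assume that $m\ge10$ and that the spectra are non-zero. Pad them with zeros to equal length. Let $\phi,\tilde\phi$ be the characteristic functions of $Q_\lambda/2$ and $Q_{\tilde\lambda}/2$. With $u$ running over the entries of both spectra, put
$$G=\ln\phi-\ln\tilde\phi,\qquad L(\xi)=\sum_u\ln(1+\xi^2u^2)=-4\ln|\phi\tilde\phi|.$$
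The signed measure $\nu=\sum\delta_{\lambda_i}-\sum\delta_{\tilde\lambda_i}$ annihilates polynomials of degree at most $m$, and
$$\xi G'(\xi)=\frac12\int\frac{d\nu(u)}{1-i\xi u}.$$

Define $\xi_0>0$ by $L(\xi_0)=m/10$, and let $0<\xi\le\xi_0$. At most $L/\ln(5/4)\le m/2$ entries satisfy $\xi u>1/2$. Interpolate the integrand at $m+1$ nodes $u_j$, consisting of these large entries and at least $m/2+1$ copies of $0$. The interpolation error is
$$\frac1{1-i\xi u}\prod_j\frac{i\xi(u-u_j)}{1-i\xi u_j}.$$
It vanishes at the large entries. At any other entry, each factor from a large node has modulus at most $1$, so the error is at most $2^{1-m/2}(\xi u)^2$. The sum of $(\xi u)^2$ over these entries is at most $\xi L'(\xi)$. Hence $|G'|\le2^{-m/2}L'$ and $|G|\le2^{-m/2}L$. On $[0,\xi_0]$ it follows that
$$|\phi|,|\tilde\phi|\le e^{-L/8+|G|/2}\le e^{-L/10},\qquad|\phi-\tilde\phi|\le2^{-m/2}Le^{-L/10}.$$

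The inequality $\prod(1-a_i)\ge1-\sum a_i$ for $a_i\in[0,1]$ gives $\xi L'\ge2(1-e^{-L})$. Changing variables to $L$, we get
$$\int_0^{\xi_0}|\phi-\tilde\phi|\,\frac{d\xi}\xi\le C2^{-m/2}.$$
The function $L_1=-4\ln|\phi|$ satisfies the same differential inequality, and $L_1(\xi_0)\ge m/25$. So $\int_{\xi_0}^\infty|\phi|\,d\xi/\xi\le Ce^{-m/100}$, and likewise for $\tilde\phi$. The inversion formula bounds the difference of the tails by $\pi^{-1}\int_0^\infty|\phi-\tilde\phi|\,d\xi/\xi$, which proves the upper bound.

*Lower bound.* Let $\mathcal T_{m+1}$ be the Chebyshev polynomial of degree $m+1$. Take as spectra the roots of $\mathcal T_{m+1}(2u-1)\pm1$, which lie in $[0,1]$. The corresponding monic polynomials differ by the constant $4^{-m}$, so the first $m$ traces agree.

The numbers $\phi(1)^{-2}$ and $\tilde\phi(1)^{-2}$ are at distance $4^{-m}$, and each has modulus at most $2^{(m+1)/2}$. Hence
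$$\frac{8^{-m}}4\le|\phi(1)-\tilde\phi(1)|\le\int_0^\infty|T_\lambda(2X)-T_{\tilde\lambda}(2X)|\,dX.$$
Both tails are at most $2^{(m+1)/2}e^{-X/2}$, so the range $X>10m$ contributes at most $8^{-m}/8$. Therefore $10m\Delta_m\ge8^{-m}/8$. ∎

## Appendix D: Proof of Theorem 3

In Appendices D and E, the centred threshold $x$ is held fixed. Put
$$h(z)=F[0,z]=\langle t/(1-zt)\rangle.$$
Then (8) becomes
$$\frac{\partial T}{\partial\lambda_i}=\frac{\lambda_ih(\lambda_i)}2,\qquad\frac{\partial T}{\partial w}=\frac{h(0)}2. \tag{15}$$

*A cubic inequality.* Let $\rho=\sqrt{6\theta_2+18\omega^2}$, so that $\rho\ge\sqrt{24}\,\omega$. Fix $x\ge\rho/2+1.75\,\omega$. Suppose that $c_2=\theta_2/2$ and $c_3=\omega^3/2$. Let $s=(s_1,s_2,0)$ be non-negative with $s_1^3+s_2^3\le\omega^3$.

By the power mean inequality, $s_1+s_2\le1.59\,\omega$ and $s_1^2+s_2^2\le1.26\,\omega^2$. Hence
$$y\ge\rho/2+0.16\,\omega\ge2.6\,\omega,\qquad3\tilde c_2\le\rho^2/4-0.72\,\omega^2,\qquad2\tilde c_3\le3\omega^3.$$
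It follows that $y^2-3\tilde c_2\ge0.16\rho\omega+0.72\,\omega^2\ge1.5\,\omega^2$. Therefore
$$6A_3(s)=y(y^2-3\tilde c_2)-2\tilde c_3>0. \tag{16}$$

*The maximizer.* Maximize $T$ over the compact set of $\lambda\in[0,\infty)^n$ and $w\ge0$ with these values of $c_2$ and $c_3$.

Suppose a maximizer has three distinct positive values. By (15) and Lagrange multipliers, $h$ agrees with an affine function $H$ at every positive $\lambda_i$, and also at $0$ if $w>0$. Apply Lemma 1 with $m=3$ and $P(z)=F(0)+zH(z)$, listing the three values and $0$. This contradicts (16).

Suppose next that it has at least two positive entries. Choose two entries $a\le b$ that include all its positive values. If $F[b,a,0,0]$ vanished at this or a larger $x$, then Lemma 1 applied to the Hermite interpolant would contradict (16). So $h[0,a,b]=F[b,a,0,0]>0$ by Lemma 3.

Now decrease $a^3$ and increase $b^3$ at unit rate in a parameter $\varepsilon$. Keep $c_2$ fixed by letting $dw/d\varepsilon=(1/a-1/b)/3\ge0$. By (15),
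$$\frac{dT}{d\varepsilon}=\frac{b-a}6\,h[0,a,b],$$
which is positive for small $\varepsilon>0$. This contradicts maximality.

The maximizer thus has one positive entry. That entry is $\omega$, and $w=(\theta_2-\omega^2)/2$. This proves (4).

*The level at $q^*$.* Scale so that $\omega=1$. Put $W=2(\theta_2-1)=(\rho^2-24)/3$ and $B=\rho+4.5$. Since $g_1^2\ge2ug_1-u^2$ for every $u$,
$$\Pr(Q^*>q^*)=\Pr(g_1^2+\sqrt Wg_2>B)\ge\Pr(g_1>d),\qquad d=\frac{B+u^2}{\sqrt{4u^2+W}}.$$
If $W\le2B$, take $u^2=B-W/2$. Then $d^2=B-W/4=6.5+\rho-\rho^2/12\le9.5$.

If $W>2B$, then $\rho>10$, and we take $u=0$. Then $d^2=3(\rho+4.5)^2/(\rho^2-24)<8.4$.

In both cases, the probability is at least $\Pr(g_1>\sqrt{9.5})>0.001$.

*Sharpness.* Take one eigenvalue $\omega_k\le\omega$ and $k$ eigenvalues equal to $\sqrt{(\theta_2-\omega_k^2)/k}$. For large $k$, the intermediate value theorem gives $\omega_k$ for which the third trace is $\omega^3$. Then $\omega_k\to\omega$, and the central limit theorem gives the stated limit. ∎

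## Appendix E: Proof of Theorem 4

Let $\sigma^2=\theta_2/2$ and $x=\tau\sigma>\sigma$. We maximize $T$ subject to $c_2=\sigma^2$. At a maximizer with $\lambda\neq0$, (15) gives $h(\lambda_i)=\kappa$ for every non-zero $\lambda_i$ and some constant $\kappa$.

Put $r=h-\kappa$ and $P(z)=F(0)+\kappa z$. Then $R(z)=zr(z)$ satisfies (10), with
$$S(z)=\big(xF(0)-\kappa\sigma^2\big)+\big(\kappa x-F(0)\big)z-2\kappa z^2. \tag{17}$$

*Step 1: negative eigenvalues.* Fix $0<w_0<\sigma^2$, and maximize over $\lambda\in\mathbb R^n$ and $w\ge w_0$. Suppose that some $\lambda_i<0$.

Moving variance from $\lambda_i$ to $w$ cannot increase $T$, so $R'(0)=h(0)-\kappa\le0$. By (10), $S(0)=wR'(0)\le0$. Hence $\kappa\sigma^2\ge xF(0)>0$, and $\kappa x>F(0)$ because $x>\sigma$. By (17), $S<0$ on $(-\infty,0)$.

Immediately to the left of $0$ we have $R>0$. This is clear if $R'(0)<0$. If $R'(0)=0$, it follows from $wR''(0)/2=S'(0)>0$. But $R(\lambda_i)=0$, and (11) gives $R'<0$ at the largest negative zero of $R$. This is impossible.

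So the maximizer is a non-negative form plus a Gaussian. After centring, it is a limit in law of centred non-negative forms of the same variance. Any given form is in turn a limit of admissible ones as $w_0\to0$. It therefore suffices to prove (5) for $\lambda\ge0$ and $w=0$.

*Step 2: at most two values.* Maximize over $\lambda\in[0,\infty)^n$ with $w=0$. Now $X>0$, and (10) gives $S(0)=0$. Thus $\kappa=xF(0)/\sigma^2>0$ and
$$S(z)=2\kappa z(z_*-z),\qquad z_*=\tfrac12(x-\sigma^2/x)>0.$$
For a positive value $a$ of multiplicity $k$, (11) and the derivative of (10) at $0$ give
$$r'(a)=\frac{4\kappa(z_*-a)}{(k+2)a^2},\qquad r(0)=-\frac{2\kappa z_*}X. \tag{18}$$

If $k\ge2$, replace two copies of $a$ by $a_\pm=\sqrt{a^2\pm\varepsilon}$. Then $dT/d\varepsilon=(a_+-a_-)h[a_+,a_-]/4$. Maximality forces $r'(a)\le0$, so every repeated positive value is at least $z_*$.

By (12), $z_*$ lies strictly between any two distinct positive values. So either all positive entries are equal, or they consist of one entry $a<z_*$ and $k\ge1$ entries equal to $b>z_*$.

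*Step 3: two values are impossible.* Scale so that $z_*=1$. Then
$$x=1+\sqrt{1+\sigma^2},\qquad X=x+(a+kb)/2>2+k/2.$$
Increase $a^2/2$ and decrease $kb^2/2$ at unit rate, and denote derivatives along this path by dots. The centred log-transform $J=\ln\psi-t\,\mathsf EY$ satisfies
$$\dot J=\frac{(a-b)t^3}{2(1-at)(1-bt)},\qquad\ddot J=\frac{t^3}{2a(1-at)^2}+\frac{t^3}{2kb(1-bt)^2}.$$
Therefore
$$\ddot T=\big\langle(\ddot J+\dot J^2)/t\big\rangle=\frac{r'(a)}{2a}+\frac{r'(b)}{2kb}+\frac{(a-b)^2}4\,r[0,a,a,b,b].$$
Since $r(a)=r(b)=0$,
$$r[0,a,a,b,b]=\frac{r(0)}{a^2b^2}+\frac{r'(a)/a+r'(b)/b}{(a-b)^2}.$$
Write $1/a=1+p$ and $1/b=1-d$, where $p>0$ and $0<d<1$. Substituting (18) gives
$$\frac{\ddot T}\kappa=p(1+p)^2-\frac{d(1-d)^2}k-\frac{(p+d)^2}{2X}. \tag{19}$$
We show that this is positive, which contradicts maximality. If $p\ge d$, it is at least $2p^2-2p^2/X>0$. So assume $p<d$.

Integrate (12) over $(a,b)$ and substitute $u=1/z$. The result says that the random variable $U$ with density proportional to
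$$u^{-3}e^{Xu}(1+p-u)^{1/2}(u-1+d)^{k/2},\qquad1-d<u<1+p,$$
has mean $1$. Let $\zeta(u)=(1+p-u)(u-1+d)$. The product of $\zeta$ and this density vanishes at both endpoints, so its derivative integrates to zero. This gives
$$3d=(k+2)p+\mathsf E\big[\zeta(U)(2X-6/U)\big].$$
Put $B=2X-3$, so that $B>k+1$. We have $U<2$, and $\mathsf E\zeta(U)\le\zeta(1)=pd$ by concavity. Hence
$$3d\le p(k+2+Bd). \tag{20}$$

By Cauchy–Schwarz, $(p+d)^2/(2X)\le2p^2+d^2/(B+1)$. Since $a<1<b$,
$$B\le2\sqrt{1+\sigma^2}+kb\le b(\sqrt{2k+6}+k)\le4kb,$$
that is, $B(1-d)\le4k$. Combining these bounds with (19) and (20), we get
$$\begin{aligned}
\frac{k+2+Bd}{d}\cdot\frac{\ddot T}\kappa&\ge3-(k+2+Bd)\Big(\frac{(1-d)^2}k+\frac d{B+1}\Big)\\
&\ge3-\big(3(1-d)^2+4d(1-d)+d+d^2\big)=d>0.
\end{aligned}$$

*Step 4: conclusion.* The maximizer has $k$ equal positive entries $b$. If $k\ge2$, then $b\ge z_*$, so
$$k=2\sigma^2/b^2\le8/(\tau-1/\tau)^2.$$
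This proves (5).

For $\tau\ge2$ we have $k(\tau)\le3$. Let $p_k(\tau)=\Pr(\chi_k^2>k+\tau\sqrt{2k})$, so that $p_2(\tau)=e^{-1-\tau}$. The values at $\tau=2$ are:

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| $p_k(2)$ | 0.0504 | 0.0498 | 0.0481 |
| $-p_k'(2)/p_k(2)$ | 0.84 | 1 | 1.10 |

A gamma law has a decreasing hazard rate when its shape is below $1$, and an increasing one when its shape is above $1$. Hence $p_1\ge p_2\ge p_3$ on $[2,\infty)$. ∎

## Appendix F: Proof of Proposition 2

(a) Let $n=m+1$, and let $V$ contain a spectrum with distinct entries close to $1$. All of $V$ is close to $(1,\dots,1)$, because $\sum(\lambda_i-1)^2$ is constant on $V$. Moving a chain shows that $V$ has more than one point. By the proof of Proposition 1, $\lambda^+$ then has a lower chain, which consists of all its entries.

As $V$ shrinks to $(1,\dots,1)$, the divided difference in (14) tends to $(-1)^mf^{(m)}(X)$, where $f$ is the gamma density of shape $3(m+1)/2$. By Rodrigues' formula, this has the sign of the monic Laguerre polynomial of degree $m$ and parameter $(m+1)/2$. Its zeros are real and simple, with mean $(3m+1)/2$. So it is negative at some $X>(3m+1)/2$.

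At $q=2X$, moving the lower chain therefore increases the false alarm rate above $\beta=T_{\lambda^+}(q)$. Finally, $\beta$ tends to $\Pr(\chi^2_{m+1}>q)$, which is below $e^{-m/5}$ by Chernoff's bound.

(b) Let $k=\lceil c_\beta^2\rceil$, so that $k\sim2\ln(1/\beta)$. Take $k$ unit eigenvalues and one eigenvalue $(k/4)^{1/3}$. As $\beta\to0$, we have $\theta_1\sim\theta_2\sim k$ and $\theta_3=5k/4$. Hence $h_0\to1/6$ and $q_{\rm JM}/k\to(1+\sqrt2/6)^6<4$. For small $\beta$, it follows that
$$T_\lambda(q_{\rm JM})\ge\Pr\big((k/4)^{1/3}g_1^2>4k\big)\ge\exp(-Ck^{2/3}).\qquad∎$$
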